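# An Exponential Separation of Directed Cuts from Node-Based Integer Programs for the Rooted Maximum-Weight Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the rooted maximum-weight connected subgraph problem, Rehfeldt and Koch proved that the LP relaxation of their directed cut formulation *TransCut* is strictly stronger than that of the node separator formulation. This article shows that the advantage persists when the node model keeps its integrality constraints and may use arbitrary valid inequalities with bounded integer coefficients. For each fixed $\delta\in(0,1)$ there are directed instances with $n$ vertices on which the LP relaxation of *TransCut* is exact, whereas a node model with coefficients of absolute value at most $2^{n^{1-\delta}}$ needs $2^{\Omega(n)}$ inequalities to reach the same bound. This number is best possible up to the constant in the exponent. For undirected instances, with flow-balance constraints added to *TransCut*, we obtain the lower bound $2^{\Omega(n/\log K)}$ for coefficients of absolute value at most $K$. Both results carry over to the size of branch-and-cut proofs. They concern exact optimality: the relative gaps in the instances are necessarily small when $K$ is much larger than $n$.

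## 1 Introduction

The search for a connected set of vertices of largest total weight arises in computational biology, conservation planning and computer vision; see [14] and the references there. Exact solvers for this problem, and for the *rooted maximum-weight connected subgraph problem* (RMWCSP), mostly follow one of two approaches. The first uses one variable per vertex and enforces connectivity by node separators [1, 7]. The second uses arc variables and directed cuts [14].

Rehfeldt and Koch [14, Proposition 14] compared the two approaches. The LP bound of their formulation *TransCut* is never worse than that of the node separator formulation $Cut_r$ from [1], and on some instances it is better. Rehfeldt, Franz and Koch [13] extended the comparison to further formulations. They also gave a compact description of the connected subgraph polytope for graphs without four independent vertices. Node models have meanwhile been strengthened by indegree inequalities [18] and generalized connectivity inequalities [11].

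A comparison of LP bounds leaves open whether a node model can catch up at little expense, either by branching or by means of some further class of combinatorial inequalities. This article shows that in the worst case it cannot. We let the node model solve its integer program for free and choose any valid inequalities with integer coefficients in $[-K,K]$. On instances with $n$ vertices whose arc-based LP relaxation is exact, it needs the following numbers of inequalities to reach the optimal value.

| Instances | Exact LP relaxation | Coefficient bound $K$ | Inequalities needed |
|---|---|---|---|
| directed | *TransCut* | $2^{n^{1-\delta}}$, $\delta\in(0,1)$ fixed | $2^{\Omega(n)}$ |
| directed | *TransCut* | $2^{\kappa n}$, some fixed $\kappa>0$ | $2^{\Omega(n/\log n)}$ |
| undirected | *TransCut* with flow balance | $K\ge2$, $n/\log K$ large | $2^{\Omega(n/\log K)}$ |

All three classes of node inequalities named above have coefficients of absolute value at most $n$, so they are covered, even in combination.

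Several related lower bounds are known. Kaibel and Weltge [9] bound the number of inequalities needed to describe all integer points of various combinatorial problems. Hojny [8] shows that strong formulations can require large coefficients. Here the objective is fixed, and the inequalities may be tailored to it. Vercesi and Buchanan [16] ask the corresponding question for the subtour elimination constraints of the traveling salesman problem, and exponential lower bounds for that class appear in [17]. The bounds below are not tied to a particular class of inequalities.

Section 2 introduces the formulations and shows how large a separation can be at most. Sections 3 and 4 treat directed and undirected instances. Section 5 derives the consequences for branch-and-cut.

### 1.1 Preliminaries and Notation

A directed RMWCSP instance consists of a digraph $(V,A)$, weights $p:V\to\mathbb Q$, a set $R\subseteq V$ of *terminals* and a root $r\in R$. A set $Y\subseteq V$ is *feasible* if $R\subseteq Y$ and every vertex of $Y$ is reachable from $r$ within $Y$. We assume that a feasible set exists and denote the largest weight of one by $v^\star$. An undirected instance is identified with the directed one that has two opposite arcs for each edge.

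Throughout, $n:=|V|$, and logarithms are binary. Sets are identified with their incidence vectors, and $h(Y):=\sum_{v\in Y}h(v)$. The arcs entering and leaving a set $W$ are denoted by $\delta^-(W)$ and $\delta^+(W)$.

All instances constructed below have integer weights $p\le0$, with $p=0$ on $R$. We describe them by the *costs* $c:=-p$.

## 2 From LP Relaxations to Integer Programs

If there are no positive weights, the transformation behind *TransCut* [14, Transformation 2] adds no vertices. The result is the following case of Wong's directed cut formulation [19].

**Formulation 1.** *TransCut for non-positive weights*

$$
\begin{aligned}
\max\quad &-\sum_{(v,w)\in A}c(w)\,x(v,w)\\
&x(\delta^-(W))\ge 1 &&\text{for all } W\subseteq V\setminus\{r\},\ W\cap R\ne\emptyset, \qquad(1)\\
&x(a)\in\{0,1\} &&\text{for all } a\in A .
\end{aligned}
$$

The solver of [14] also uses the *flow-balance constraints* from [10]:

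$$x(\delta^-(v))\le x(\delta^+(v))\qquad\text{for all } v\in V\setminus R. \tag{2}$$

We write $TransCut^{FB}$ for Formulation 1 together with (2), and $v_{LP}(\cdot)$ for the optimal value of an LP relaxation. Some optimal arborescence has only terminals as leaves. Therefore

$$v^\star\le v_{LP}(TransCut^{FB})\le v_{LP}(TransCut).$$

Upper bounds on these values will come from the following form of weak duality. Consider a finite family of sets $W$ as in (1), with multipliers $\eta_W\ge0$. The *load* of an arc is the sum of the multipliers of the sets that it enters.

**Lemma 1.** *Let $\varphi:V\to\mathbb Q_{\ge0}$ vanish on $R$. Assume that every arc $(v,w)$ has load at most*

$$c(w)+\varphi(w)-\varphi(v). \tag{3}$$

*Then $v_{LP}(TransCut^{FB})\le-\sum_W\eta_W$. If $\varphi=0$, the same bound holds for $v_{LP}(TransCut)$.*

*Proof.* Let $x$ be an LP solution. Multiply the load conditions by $x(v,w)$ and add them. By (1),

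$$\sum_W\eta_W\le\sum_{(v,w)\in A}c(w)x(v,w)+\sum_{v\in V}\varphi(v)\big(x(\delta^-(v))-x(\delta^+(v))\big).$$

The last sum is non-positive by (2), and it vanishes if $\varphi=0$. □

On the side of the node models, call an inequality $h^Ty\ge h_0$ *$K$-bounded* if it holds for all feasible sets, $h\in\mathbb Z^V$, and $|h(v)|\le K$ for all $v$. The right-hand side is unrestricted. Each family $\mathcal F$ of such inequalities defines an integer program.

**Formulation 2.** *Node Model*

$$v(\mathcal F):=\max\big\{p^Ty \;\big|\; y\in\{0,1\}^V,\ y(v)=1\text{ for all }v\in R,\ y\text{ satisfies }\mathcal F\big\}.$$

Always $v(\mathcal F)\ge v^\star$. The formulation $Cut_r$ is the case in which $\mathcal F$ consists of the inequalities $y(S)\ge y(v)$, where $S\subseteq V\setminus\{r,v\}$ separates $v$ from $r$. These inequalities are 1-bounded.

The optimum of an LP in $n$ variables is determined by at most $n$ of its inequalities. Suppose, then, that $v(\mathcal F)>v_{LP}(TransCut)$ for all families of at most $n$ $K$-bounded inequalities. It follows that *TransCut* has a strictly better LP bound than the system of *all* $K$-bounded inequalities. For $K=1$ this already contains the strictness statement of [14, Proposition 14].

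Three simple observations limit what can be hoped for.

**Proposition 2.** *For every instance the following statements hold.*

1. *There is a family $\mathcal F$ of at most $2^n$ 1-bounded inequalities with $v(\mathcal F)=v^\star$.*
2. *A single $2^{O(n\log n)}$-bounded inequality achieves $v(\mathcal F)=v^\star$.*
3. *If $p\le0$ and $v^\star<0$, then for each $K\in\mathbb N$ a single $K$-bounded inequality achieves $|v(\mathcal F)|\ge(1-n/K)\,|v^\star|$.*

*Proof.* For the first statement, exclude each infeasible set $Y$ by $\sum_{v\in Y}(1-y(v))+\sum_{v\notin Y}y(v)\ge1$.

Every subset of $\{0,1\}^n$ defined by one linear inequality can be defined by one with integer coefficients of absolute value $2^{O(n\log n)}$ [12]. Applying this to $p^Ty\le v^\star$ gives the second statement.

For the third, set $h(v):=\lceil K\min\{c(v)/|v^\star|,1\}\rceil$. Every feasible set satisfies $h(Y)\ge K$. Every set with $h(Y)\ge K$ satisfies $K\le Kc(Y)/|v^\star|+n$. □

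## 3 Directed Instances

The instances of this section contain many infeasible sets whose cost is one below the optimum. Such a set becomes feasible when a suitable vertex is added. It stays feasible when certain pairs of vertices are then exchanged for single ones. An inequality that cuts off many of these sets must respect most of the exchanges, and this forces its coefficients to double along a long path.

### 3.1 Depth-Robust Graphs

An acyclic digraph is *$(e,d)$-depth-robust* if a directed path with at least $d$ arcs remains after the deletion of any set of at most $e$ nodes. We use two published constructions.

- **Schnitger [15].** For every $\delta\in(0,1)$ there are $\alpha,\Delta_0>0$ such that, for infinitely many $N$, some acyclic digraph with $N$ nodes and indegree at most $\Delta_0$ is $(\alpha N,\alpha N^{1-\delta})$-depth-robust.
- **Erdős, Graham and Szemerédi [6].** There are $\alpha,\Delta_0>0$ such that, for infinitely many $N$, some acyclic digraph with $N$ nodes and at most $\Delta_0N\log N$ arcs is $(\alpha N,\alpha N)$-depth-robust.

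The *degree* of a node is the sum of its indegree and outdegree. The following bounded-degree versions are derived in Appendix A.1.

**Lemma 3.** *For each $\delta\in(0,1)$ there are $\alpha,\Delta>0$ such that, for infinitely many $N$, some acyclic digraph with $N$ nodes and maximum degree at most $\Delta$ is $(\alpha N,\alpha N^{1-\delta})$-depth-robust. Moreover, there is an $\alpha>0$ such that, for infinitely many $N$, some acyclic digraph with $N$ nodes and maximum degree at most $3$ is $(\alpha N/\log N,\alpha N)$-depth-robust.*

### 3.2 An Instance with an Exact LP Relaxation

**Transformation 1** (Acyclic digraph to directed RMWCSP).

**Input:** An acyclic digraph $H$ with node set $J$, where $|J|=N\ge1$

**Output:** A directed RMWCSP instance $P(H)$ with $10N+2$ vertices

1. For each $j\in J$ add a node $j'$ and the arc $(j',j)$ to $H$. Denote the result by $\hat H$ and its node set by $\hat J$. *Predecessors* and *successors* are in- and out-neighbors in $\hat H$. Let $\Gamma(i)$ be the set of all neighbors of $i$, and let $\Gamma[i]:=\Gamma(i)\cup\{i\}$.
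2. Create a *bundle* $B_i$ of vertices for each $i\in\hat J$. The bundle $B_{j'}$ consists of one vertex $o_j$ of cost 1. The bundles $B_j$ with $j\in J$ are defined in topological order. Each has two vertices, both of cost $\sum_i c(B_i)$, where $i$ runs over the predecessors of $j$.
3. Create vertices $r$ and $t$. For each $i\in\hat J$ create a vertex $s_i$ of cost $c(B_i)$, a vertex $q_i$ of cost $\sum_{l\in\Gamma(i)}c(B_l)$, and the arcs $(r,s_i)$ and $(r,q_i)$.
4. For each $j\in J$ add the arcs $(t,o_j)$ and $(o_j,t)$. For each $v\in B_j$ add the arcs $(v,o_j)$ and $(q_j,v)$, as well as $(q_i,v)$ for every predecessor $i$ of $j$.
5. For each $i\in\hat J$ and $v\in B_i$ create a vertex $\tau_v$. Its in-neighbors are $v$, $s_i$, all $q_l$ with $l\in\Gamma(i)$, and all vertices in the bundles of the successors of $i$.
6. **Return** the instance with root $r$ and terminals $r$, $t$ and all $\tau_v$.

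Set $L:=\sum_{i\in\hat J}c(B_i)$. Call $I\subseteq\hat J$ a *packing* if the sets $\Gamma[i]$, $i\in I$, are pairwise disjoint. Write $\Gamma[I]$ for their union and define

$$Y_I:=R\ \cup\ \bigcup_{i\in I}\big(\{q_i\}\cup B_i\big)\ \cup\ \{s_l\mid l\in\hat J\setminus\Gamma[I]\}.$$

**Lemma 4.** *Let $I$ be a packing.*

1. *The set $Y_I$ has cost $L$.*
2. *If $j'\in I$ and $v\in B_j$, then $v\notin Y_I$, and $Y_I\cup\{v\}$ is feasible.*
3. *Suppose in addition that $i\in I\cap J$, that $l$ is a successor of $i$, and that $w\in B_l$. Then $w\notin Y_I\cup\{v\}$, and $(Y_I\setminus B_i)\cup\{v,w\}$ is feasible.*

*Proof.* The set $\{q_i\}\cup B_i$ has cost $\sum_{l\in\Gamma[i]}c(B_l)$. Since the sets $\Gamma[i]$ with $i\in I$ are disjoint, the first statement follows.

For the second, note that $j\notin I$, because $j$ is a neighbor of $j'$. The path $r,q_{j'},v,o_j,t$ reaches $t$. All selected vertices $q_i$ and $s_i$ are out-neighbors of $r$. A selected bundle $B_i$ is reached from $q_i$ if $i\in J$, and from $t$ otherwise. Finally, consider $\tau_u$ with $u\in B_l$. It is reached from $u$ if $l\in I$, from $q_i$ if $l\in\Gamma(i)$ for some $i\in I$, and from $s_l$ in the remaining case.

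In the third statement $l\notin I$. Also $l\ne j$, because $\Gamma[i]$ and $\Gamma[j']$ are disjoint. In the previous paragraph, the vertices of $B_i$ were used only to reach their own terminals. These terminals are now reached through $w$, which is an out-neighbor of $q_i$. □

**Proposition 5.** *For $P(H)$ it holds that $v_{LP}(TransCut)=v^\star=-(L+1)$.*

*Proof.* Let $j$ be a source of $H$. The vertices of $B_j$ have cost 1, so Lemma 4 with $I=\{j'\}$ gives $v^\star\ge-(L+1)$.

For each bundle vertex $v$, let $W_v$ consist of $\tau_v$ and its in-neighbors, and give this set the multiplier $c(v)$. Let $W_t:=\{t\}\cup\{o_j\mid j\in J\}$ have multiplier 1. The multipliers sum to $L+1$. We check (3) with $\varphi=0$, according to the head of the arc.

- A terminal other than $r$ lies only in its own set, which contains all its in-neighbors. Hence arcs into terminals have load 0.
- The arc $(r,s_i)$ has load $c(B_i)$, and $(r,q_i)$ has load $\sum_{l\in\Gamma(i)}c(B_l)$. These are the costs of the heads.
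- Let $v\in B_j$ with $j\in J$. The sets containing $v$ are $W_v$ and the sets $W_u$ with $u$ in the bundle of a predecessor of $j$. The latter have total multiplier $c(v)$, and all of them contain $q_j$. Hence $(q_j,v)$ has load $c(v)$. If $i$ is a predecessor of $j$, then $q_i\in W_v$, so $(q_i,v)$ has load at most $c(v)$.
- The vertex $o_j$ lies only in $W_{o_j}$ and $W_t$. The arc $(t,o_j)$ enters only the first of these sets. An arc $(v,o_j)$ with $v\in B_j$ enters only the second. Both loads are 1.

Lemma 1 completes the proof. □

Thus one cut per terminal other than the root already makes the LP relaxation exact.

### 3.3 A Lower Bound for Node Models

**Proposition 6.** *Let $k,d\in\mathbb N$, and let $H$ be $(2k,d)$-depth-robust with maximum degree at most $\Delta$. Set $\rho:=(\Delta+1)^2+1$, and let $K<2^d$. Then every family $\mathcal F$ of fewer than*

$$\tfrac12\exp\!\big(k/(3\rho^3)\big)$$

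*$K$-bounded inequalities for $P(H)$ satisfies $v(\mathcal F)\ge v^\star+1$.*

*Proof.* First, we define a random packing. Distances refer to the undirected graph underlying $\hat H$. Balls of radius 2 have at most $\rho$ nodes, and balls of radius 4 have at most $\rho^2$ nodes. Mark each node independently with probability $1/\rho$. Let $I$ consist of the marked nodes that have no other marked node within distance 2. This set is a packing, and each node belongs to it with probability at least

$$\rho^{-1}(1-1/\rho)^{\rho-1}\ge1/(3\rho).$$

These events are mutually independent for nodes at pairwise distance at least 5. Any set $X\subseteq\hat J$ with $|X|\ge k$ contains at least $k/\rho^2$ such nodes. Hence

$$\Pr[I\cap X=\emptyset]\le\exp\!\big(-k/(3\rho^3)\big). \tag{4}$$

Next, fix a $K$-bounded inequality $h^Ty\ge h_0$. For $i\in J$ define $m_i:=\min_{v\in B_i}h(v)$ and the *gain*

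$$\gamma(i):=\max\big(\{0\}\cup\{h(B_i)-m_l\mid l\text{ is a successor of }i\}\big).$$

Since $B_i$ has two vertices, every arc $(i,l)$ of $H$ satisfies

$$m_l\ge 2m_i-\gamma(i). \tag{5}$$

Let $U\subseteq J$ consist of $k$ nodes of largest gain, and let $\theta\ge0$ be the smallest gain in $U$. Define $S:=\{j\in J\mid m_j\le\theta\}$.

We claim that $|S|\ge k$. Otherwise $|U\cup S|<2k$, and $H$ contains a path $j_0,\dots,j_d$ that avoids $U\cup S$. By integrality, $m_{j_0}-\theta\ge1$. All nodes of the path have gain at most $\theta$, so (5) gives

$$m_{j_{\nu+1}}-\theta\ge2\,(m_{j_\nu}-\theta)\qquad\text{for }\nu=0,\dots,d-1 .$$

Hence $m_{j_d}\ge2^d>K$, a contradiction.

Now suppose that $I$ contains a node $i\in U$ and a node $j'$ with $j\in S$. Add to $Y_I$ a vertex of $B_j$ that attains $m_j$. If $\gamma(i)>0$, also exchange $B_i$ for a vertex that attains this gain. By Lemma 4 the resulting set $Y'$ is feasible. Therefore

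$$h_0\le h(Y')=h(Y_I)+m_j-\gamma(i)\le h(Y_I),$$

where the last step uses $m_j\le\theta\le\gamma(i)$.

Consequently, $Y_I$ can violate the inequality only if $I$ misses $U$ or misses $\{j'\mid j\in S\}$. By (4), this happens with probability at most $2\exp(-k/(3\rho^3))$. A union bound shows that some $Y_I$ satisfies all of $\mathcal F$. Its weight is $-L=v^\star+1$. □

**Theorem 7.** *Let $\delta\in(0,1)$. There is a $\kappa>0$ such that for each of the pairs*

$$(K,M)=\big(2^{n^{1-\delta}},\,2^{\kappa n}\big)\qquad\text{and}\qquad(K,M)=\big(2^{\kappa n},\,2^{\kappa n/\log n}\big)$$

*the following holds for infinitely many $n$. There is a directed RMWCSP instance with $n$ vertices and integer weights such that*

$$v(\mathcal F)\ \ge\ v_{LP}(TransCut)+1\ =\ v^\star+1$$

*for every family $\mathcal F$ of fewer than $M$ $K$-bounded inequalities.*

*Proof.* Apply Propositions 5 and 6 to the graphs of Lemma 3. Here $n=10N+2$, and $\rho$ is a constant.

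For the first pair, use the first family with $\delta/2$ in place of $\delta$. It gives $k=\Omega(n)$ and $d=\Omega(n^{1-\delta/2})$. For the second pair, use the second family, which gives $k=\Omega(n/\log n)$ and $d=\Omega(n)$. □

By Proposition 2, $\log M$ is optimal up to a constant factor in the first pair. In the second pair, both $\log K$ and $\log M$ are optimal up to a factor $O(\log n)$. The weights of the instances have $O(n)$ bits.

## 4 Undirected Instances

Transformation 1 relies on the directions of its arcs: a terminal must not be able to reach the bundles adjacent to it. The next construction keeps bundles and terminals apart by expensive vertices. Its LP bound uses the flow-balance constraints.

For an integer $i$ write $\bar\imath:=i\bmod 2$.

**Construction 1** (Undirected RMWCSP).

**Input:** Integers $g,\mu\ge1$

**Output:** An undirected RMWCSP instance $P(g,\mu)$ with $3\mu(8g+7)+2$ vertices

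Set $\Phi:=2^{2g}$, $\ell_0:=0$, and $\ell_i:=2^{i-1}$ for $i=1,\dots,2g+1$. Create the root $r$, a terminal $t$, and $3\mu$ disjoint copies of the following *block*.

1. Create two terminals $u_0$ and $u_1$.
2. For $i=0,\dots,2g+1$ create a vertex $q_i$ of cost $2\Phi$ and a vertex $z_i$ of cost $2\Phi-\ell_i$. Add the edges $\{r,q_i\}$, $\{q_i,u_{1-\bar\imath}\}$ and $\{z_i,u_{\bar\imath}\}$.
3. Set $B_0:=\emptyset$. Create the bundle $B_1:=\{a_1\}$ with $c(a_1)=1$, and add the path $q_1,a_1,z_1$.
4. For $i=2,\dots,2g+1$ create the bundle $B_i:=\{a_i,b_i\}$ with $c(a_i)=c(b_i)=\ell_i/2$, and add the path $q_i,a_i,b_i,z_i$.
5. For all indices $1\le i<l$ of different parity, join every vertex of $B_l$ to $q_i$ and to $z_i$.
6. Add the path $q_0,a_1,z_0,t$.

The *states* of a block are the sets $S_i:=\{q_i,z_i\}\cup B_i$. Each has cost $4\Phi$. A *selection* consists of $R$ and one state from each block, so it has cost $12\mu\Phi$. Two operations on selections will be used.

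- **Closing.** In a block with state $S_0$, add $a_1$. This connects $t$ to $r$.
- **Exchanging.** In a block with state $S_i$, $i\ge1$, replace $B_i$ by one vertex of $B_l$, where $l>i$ has different parity.

A state $S_i$ with $i\ge1$ connects all its vertices and both terminals of its block to $r$, both before and after an exchange. The state $S_0$ connects $q_0$ and $u_1$ to $r$, and it connects $z_0$ and $u_0$ to $t$. Hence closing one block and exchanging in any other blocks yields a feasible set.

**Proposition 8.** *For $P(g,\mu)$ it holds that $v_{LP}(TransCut^{FB})=v^\star=-(12\mu\Phi+1)$.*

*Proof.* Closing a block gives a feasible set of cost $12\mu\Phi+1$. A matching dual solution is verified in Appendix A.2. □

**Theorem 9.** *Let $K<2^g$. Every family $\mathcal F$ of fewer than $\frac13(12/11)^\mu$ $K$-bounded inequalities for $P(g,\mu)$ satisfies*

$$v(\mathcal F)\ \ge\ v_{LP}(TransCut^{FB})+1\ =\ v^\star+1 .$$

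*Proof.* Choose the states of the blocks independently. The indices 0 and 1 have probability $1/3$ each, and each of the other $2g$ indices has probability $1/(6g)$. Let $Y$ be the resulting selection, and fix a $K$-bounded inequality $h^Ty\ge h_0$.

Consider one block. Set $\gamma(0):=0$. For $i\ge1$ define $m_i:=\min_{v\in B_i}h(v)$ and

$$\gamma(i):=\max\big(\{0\}\cup\{h(B_i)-m_l\mid l>i,\ l-i\text{ odd}\}\big).$$

The *threshold* of the block is the largest integer $\theta\ge0$ such that its random index has gain $\gamma\ge\theta$ with probability at least $1/12$. We claim that

$$h(a_1)\le2\theta. \tag{6}$$

A gain larger than $\theta$ has probability less than $1/12$. Hence $\gamma(1)\le\theta$, and fewer than $g/2$ of the indices $2,\dots,2g+1$ have gain larger than $\theta$. So in more than $g/2$ of the pairs $\{2,3\},\dots,\{2g,2g+1\}$ both gains are at most $\theta$. Listing these pairs gives indices $1<i_1<\dots<i_s$ with $s>g$. Their parities alternate, and $i_1$ is even.

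Suppose that (6) fails. Then $m_{i_1}-\theta\ge h(a_1)-2\theta\ge1$. As in (5),

$$m_{i_{\nu+1}}-\theta\ge2\,(m_{i_\nu}-\theta)\qquad\text{for }\nu=1,\dots,s-1.$$

Hence $m_{i_s}\ge2^{s-1}\ge2^g>K$. This contradiction proves (6).

Sort the blocks by non-decreasing threshold and divide them into three consecutive groups of $\mu$ blocks. Suppose that the following three events occur:

- some block of the first group has state $S_0$;
- some block of the second group has a state whose gain is at least the threshold of that block;
- the same is true for some block of the third group.

Let $\theta_1\le\theta_2\le\theta_3$ be the thresholds of these three blocks. Close the first block. In each of the other two, perform an exchange that attains the gain if the gain is positive. The resulting set $Y'$ is feasible, and (6) gives

$$h_0\le h(Y')\le h(Y)+2\theta_1-\theta_2-\theta_3\le h(Y).$$

Thus $Y$ violates the inequality with probability at most

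$$(2/3)^\mu+2\,(11/12)^\mu\le3\,(11/12)^\mu .$$

By a union bound, some selection satisfies all of $\mathcal F$. Its weight is $v^\star+1$ by Proposition 8. □

For $K\ge2$, the choice $g=\lfloor\log K\rfloor+1$ gives the lower bound $2^{\Omega(n/\log K)}$ once $n/\log K$ is sufficiently large. All costs are then at most $2^{2g+1}\le8K^2$. In particular, polynomially bounded weights suffice for the separation from polynomially bounded coefficients.

## 5 Solving to Optimality

A branch-and-cut algorithm may keep exponentially many inequalities implicit, derive cuts with large coefficients, and use cuts that are only locally valid. This section shows that these options do not avoid the lower bounds. The argument counts the inequalities that a proof actually uses. It goes back to Chvátal, Cook and Hartmann [3] for cutting planes and to Dadush and Tiwari [4] for branching; see also [5].

Consider an instance with integer weights. A *$K$-bounded branch-and-cut proof* is a finite rooted tree whose nodes carry finite systems of linear inequalities in $y$. The root carries $0\le y\le1$ and $y(v)=1$ for $v\in R$. Each inner node passes its system to its children and performs one of the following steps.

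1. **Separation.** Add any number of inequalities with integer coefficients in $[-K,K]$. Each must hold for all feasible sets that respect the variable fixings made by branching so far.
2. **Branching.** Create two children by a split $\pi^Ty\le\pi_0$ or $\pi^Ty\ge\pi_0+1$, with arbitrary integral $\pi$ and $\pi_0$. If the split is $y(v)\le0$ or $y(v)\ge1$, it fixes the variable $y(v)$.
3. **Cutting.** Add one inequality that the current system implies on both sides of some split. Its coefficients are unrestricted.

At each leaf, the system must have no real solution with $p^Ty\ge v^\star+1$. The third step includes Chvátal–Gomory cuts and all other split cuts.

**Proposition 10.** *Let $K\in\mathbb N$. Assume that $v(\mathcal F)\ge v^\star+1$ for every family $\mathcal F$ of fewer than $M$ inequalities that are $K(n+2)$-bounded. Then every $K$-bounded branch-and-cut proof has at least $M/(2n+2)$ nodes.*

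*Proof.* By Helly's theorem, the condition at a leaf follows from at most $n+1$ inequalities of its system. Likewise, each cutting step is justified by at most $n+1$ inequalities for each side of the split. Choose such inequalities throughout the tree, and collect those among them that were added by separation. At most $2n+2$ are collected per node.

Let $h^Ty\ge h_0$ be a collected inequality. Suppose it was added when the variables in $F\subseteq V$ had been fixed to $\bar y$. Let $h^+$ be the sum of the positive coefficients of $h$. Replace the inequality by

$$h^Ty+(Kn+1)\sum_{v\in F}|y(v)-\bar y(v)|\ \ge\ \min\{h_0,\,h^++1\}, \tag{7}$$

where $|y(v)-\bar y(v)|$ stands for $y(v)$ or $1-y(v)$.

On binary points that respect the fixings, (7) is equivalent to the original inequality. All other binary points satisfy (7), because $h^Ty\ge h^+-Kn$. Hence (7) is $K(n+2)$-bounded. Let $\mathcal F$ be the family of all these inequalities.

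Let $y$ be a solution of the node model for $\mathcal F$, and follow the branching decisions satisfied by $y$ down to a leaf. By induction along this path, $y$ satisfies all collected inequalities and all cuts on the path. The condition at the leaf gives $p^Ty<v^\star+1$. Therefore $|\mathcal F|\ge M$. □

**Corollary 11.** *Fix $\delta\in(0,1)$ and $a\in\mathbb N$. Each of the following statements holds for infinitely many $n$.*

1. *There is a directed instance with $n$ vertices on which the LP relaxation of TransCut is exact, while every $2^{n^{1-\delta}}$-bounded branch-and-cut proof has $2^{\Omega(n)}$ nodes.*
2. *There is an undirected instance with $n$ vertices and polynomially bounded weights on which the LP relaxation of $TransCut^{FB}$ is exact, while every $n^a$-bounded branch-and-cut proof has $2^{\Omega(n/\log n)}$ nodes.*

*Proof.* For the first statement, combine Proposition 10 with Theorem 7 for $\delta/2$.

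For the second, use $P(g,\mu)$ with $\mu=\lfloor2^{g/(a+2)}\rfloor$ and $g$ large. Then $n^a(n+2)<2^g$, $g=O(\log n)$, and $\mu=\Omega(n/\log n)$. Apply Theorem 9 and Proposition 10. □

The corollary does not cover algorithms that introduce additional variables. Nor does it cover reduction techniques that discard feasible solutions by dominance arguments.

## 6 Conclusion and Outlook

This article has strengthened the strict inequality between the LP bounds of *TransCut* and $Cut_r$ to an exponential separation. On suitable directed instances, a linear number of directed cuts proves optimality by linear programming alone. On the same instances, an integer program in the node variables needs $2^{\Omega(n)}$ valid inequalities, even if integer coefficients up to $2^{n^{1-\delta}}$ are allowed. With flow-balance constraints, a separation of $2^{\Omega(n/\log K)}$ holds on undirected graphs.

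Two questions remain. The first is whether the coefficient bound and the number of inequalities can both be $2^{\Omega(n)}$. The second is whether the undirected separation holds without flow balance, and with the parameters of Theorem 7.

## A Further Proofs

### A.1 Proof of Lemma 3

*Proof.* Let an $(\alpha N,d)$-depth-robust graph have at most $\Delta'N$ arcs. Fewer than $\alpha N/2$ of its nodes have degree larger than $4\Delta'/\alpha$. Deleting all arcs at these nodes leaves an $(\alpha N/2,d)$-depth-robust graph of maximum degree at most $4\Delta'/\alpha$. Applied to Schnitger's graphs, this proves the first statement.

Applied to the graphs of [6], the same step gives $(\Omega(N),\Omega(N))$-depth-robust graphs whose degrees are bounded by an integer $\Delta_1=\Theta(\log N)$. We now use a variant of the degree reduction in [2]. Replace each node by a directed path with $3\Delta_1$ nodes. Attach its incoming arcs to distinct nodes of the first third of the path, and its outgoing arcs to distinct nodes of the last third.

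The new graph is acyclic, has maximum degree at most 3, and has $N'=3\Delta_1N$ nodes. Deleting $e$ nodes affects at most $e$ of the replacement paths. A path with $d$ arcs through unaffected original nodes yields a path that traverses $d+1$ middle thirds completely. Hence the new graph is $(\Omega(N),\Omega(N\Delta_1))$-depth-robust, that is, $(\Omega(N'/\log N'),\Omega(N'))$-depth-robust. □

### A.2 The Dual Solution for Proposition 8

*Proof.* Set $\varphi:=\Phi$ on all bundle vertices and $\varphi:=0$ elsewhere. For each block define two functions $\lambda_0,\lambda_1:V\to\{0,\dots,2\Phi\}$ that vanish outside the block, in particular at $r$ and $t$. Set $\lambda_\sigma(u_\sigma):=2\Phi$ and $\lambda_{1-\sigma}(u_\sigma):=0$ for $\sigma\in\{0,1\}$. For the vertices with index $i$ use the following values.

| Vertex | $\lambda_{\bar\imath}$ | $\lambda_{1-\bar\imath}$ |
|---|---|---|
| $q_i$ | $0$ | $2\Phi$ |
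| $z_0$ | $2\Phi$ | $0$ |
| $z_i$, $i\ge1$ | $2\Phi$ | $\Phi$ |
| $a_i$, $i\ge1$ | $\Phi+c(a_i)$ | $\Phi+c(a_i)$ |
| $b_i$, $i\ge2$ | $\Phi+\ell_i$ | $\Phi+c(b_i)$ |

Within the block, $\lambda_0\ge\varphi$ and $\lambda_1\ge\varphi$.

For each block, each $\sigma\in\{0,1\}$ and each $s=0,\dots,2\Phi-1$, take the set $\{v\mid\lambda_\sigma(v)>s\}$ with multiplier 1. It contains $u_\sigma$ and does not contain $r$. In addition, take the set $W_t$ that consists of $t$ and the vertices $z_0$ of all blocks, also with multiplier 1. The multipliers sum to $12\mu\Phi+1$.

Every arc $(v,w)$ has an end in exactly one block. With the functions of that block, its load is

$$\sum_{\sigma\in\{0,1\}}\max\{\lambda_\sigma(w)-\lambda_\sigma(v),0\},$$

plus 1 if the arc enters $W_t$. The only arcs entering $W_t$ are the arcs $(u_0,z_0)$ and $(a_1,z_0)$. We check (3) according to the head $w$.

*The head is a terminal.* Arcs into $r$ and $t$ have load 0. Every neighbor $v$ of $u_\sigma$ has $\lambda_\sigma(v)=2\Phi$, so arcs into $u_\sigma$ have load 0 as well. In all these cases $\varphi(v)=0$.

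*The head is $q_i$.* The load is $2\Phi-\lambda_{1-\bar\imath}(v)\le2\Phi-\varphi(v)$, as required.

*The head is $z_i$ with $i\ge1$.* The arc from $u_{\bar\imath}$ has load $\Phi\le2\Phi-\ell_i$. Any other tail $v$ is the last vertex of $B_i$ on the path from $q_i$ to $z_i$, or it lies in a bundle $B_l$ with $l>i$. In both cases $\lambda_{\bar\imath}(v)\ge\Phi+\ell_i$ and $\lambda_{1-\bar\imath}(v)\ge\Phi$. The load is therefore at most $\Phi-\ell_i=c(z_i)-\varphi(v)$.

*The head is $z_0$.* The arcs from $t$ and $u_0$ have loads $2\Phi$ and $1$, and the bound (3) is $2\Phi$. The arc from $a_1$ has load $(\Phi-1)+1=\Phi$, and the bound is $\Phi$.

*The head is a vertex $w\in B_l$.* If the tail is not a bundle vertex, the bound (3) is $\Phi+c(w)$. There are three such cases.

- The tail is $q_i$. The load is $\lambda_{\bar\imath}(w)$. Either $w=a_i$, or $l$ and $i$ have different parity. In both cases the load equals $\Phi+c(w)$.
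- The tail is $z_i$ with $i\ge1$. The load is $\lambda_{1-\bar\imath}(w)-\Phi\le\Phi$.
- The tail is $z_0$. Then $w=a_1$, and the load is $\Phi+1=\Phi+c(a_1)$.

Finally, the arc $(a_l,b_l)$ has load $\ell_l/2=c(b_l)$, and the arc $(b_l,a_l)$ has load 0. For these two arcs the terms in $\varphi$ cancel.

Thus (3) holds for all arcs, and Lemma 1 gives $v_{LP}(TransCut^{FB})\le-(12\mu\Phi+1)$. □
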